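# Open-loop control of blow-up for the mass-critical focusing nonlinear Schrödinger equation on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the focusing cubic Schrödinger equation on a bounded planar domain, with Dirichlet conditions and an additive control supported in an open set $\omega$. Gagnon and Le Balc'h prevent blow-up near certain profiles by a feedback built from the profile. We show that feedback is not needed. Suppose that the domain is a polygon and $\omega$ is any nonempty open set, or that the domain is smooth and $\omega$ is a neighbourhood of its boundary. Then, for each ball of $H^1_0$, one smooth control acting for an arbitrarily short time makes all the solutions issued from the ball global. In these geometries the flow map can even approximate, uniformly on the ball, any map that is continuous for the $H^s$ topology, $0\le s<1$. On a smooth domain with arbitrary $\omega$, one control handles all the data of the ball whose mass outside $\omega$ is below the ground state mass by a fixed margin. The restriction $s<1$ is sharp: no smooth open-loop control maps a ball of $H^1_0$ into a smaller one.

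## 1. Introduction

### 1.1. The equation and its blow-up profiles

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected open set, either smooth or a polygon (Lipschitz, not necessarily convex). The set $\omega\subset\Omega$ is open and nonempty. For $v$ supported in $\omega$, we consider
$$
\begin{cases}
i\partial_t\psi+\Delta\psi=-|\psi|^2\psi+v&\text{in }(0,T)\times\Omega,\\
\psi=0&\text{on }(0,T)\times\partial\Omega,\\
\psi(0)=\psi_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$
Let $X^s$ be the domain of $(-\Delta)^{s/2}$, with norm $\|(-\Delta)^{s/2}\cdot\|_{L^2}$. Thus $X^1=H^1_0(\Omega)$, and $X^2=H^2\cap H^1_0(\Omega)$ when $\Omega$ is smooth. The ball $B_R=\{\|u\|_{X^1}\le R\}$ is compact in $X^s$ for $s<1$. Let $Q$ be the positive radial ground state of $-\Delta Q+Q=Q^3$ in $\mathbb R^2$.

**Theorem 1.1** ([Wei83], [Caz03, Theorem 3.6.1]). *If $v=0$, $\psi_0\in X^1$ and $\|\psi_0\|_{L^2}<\|Q\|_{L^2}$, then (1.1) has a unique solution in $C([0,\infty);X^1)$.*

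At and above this threshold, blow-up occurs. Given $n$ points in a smooth $\Omega$, there are solutions $\phi_\lambda$ of mass $n\|Q\|_{L^2}^2$ that blow up exactly at these points, at a time $O(\lambda^{-2})$ [BGT03, God11]. Away from the points, $\phi_\lambda(0)\to0$ in $L^2$ as $\lambda\to\infty$.

When $\omega$ contains the points, Gagnon and Le Balc'h [GLB25, Theorem 1.5] make the solution issued from $\phi_\lambda(0)+w_0$ global for $\|w_0\|_{H^2}<\delta$. They indicate the value $\delta=\|Q\|_{L^2}/16$. Their control is a feedback, which uses both the profile and the current state. They also give an open-loop control for the single datum $\phi_\lambda(0)$, but favour feedback because that control has no apparent stability.

We ask how large a set of data one open-loop control can handle.

### 1.2. Open-loop control of the mass-critical equation

Call *ray* a finite billiard trajectory that meets $\partial\Omega$ finitely often, transversally, and only at points near which $\partial\Omega$ is a straight segment. Let $\omega^\sharp$ be the set of $x\in\Omega$ with the following property: for some nonzero $k_1\perp k_2$, rays from $x$ reach $\omega$ in each of the six directions $\pm k_1,\pm k_2,\pm(k_1+k_2)$. This set is open and contains $\omega$. Put
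$$\widehat\omega=\omega\cup\omega^\sharp\cup(\omega^\sharp)^\sharp\cup\cdots.$$
For instance, $\widehat\omega$ contains every open $V\Subset\Omega$ with $\partial V\subset\omega$.

The first result requires nothing of $\omega$.

**Theorem 1.2.** *Let $T,R,\varepsilon>0$. There exist $\tau\in(0,T)$ and $v\in C_c^\infty((0,\tau)\times\omega)$ such that, for every $\psi_0\in B_R$, the solution of (1.1) exists on $[0,\tau]$ and*
$$\|\psi(\tau)-\mathbf 1_{\Omega\setminus\widehat\omega}\,\psi_0\|_{L^2}<\varepsilon .$$
*In particular, if $\psi_0\in B_R$ and $\|\psi_0\|_{L^2(\Omega\setminus\widehat\omega)}\le\|Q\|_{L^2}-\varepsilon$, then $\psi\in C([0,\infty);X^1)$. If moreover $\Omega$ is smooth and $\psi_0\in X^2$, then $\psi\in C([0,\infty);X^2)$.*

For the second result we use a geometric hypothesis.

**Assumption 1.3.** Either $\Omega$ is a polygon, or $\Omega$ is smooth and $\omega$ contains $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r\}$ for some $r>0$.

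**Theorem 1.4.** *Under Assumption 1.3, $\widehat\omega=\Omega$. Hence, for any $T,R>0$, one control in $C_c^\infty((0,T)\times\omega)$ makes every solution issued from $B_R$ global.*

*Moreover, let $0\le s<1$, $\varepsilon>0$, and let $F:B_R\to X^s$ be continuous for the $X^s$ topology. There exists $v\in C_c^\infty((0,T)\times\omega)$ such that, for every $\psi_0\in B_R$, the solution exists on $[0,T]$ and*
$$\|\psi(T)-F(\psi_0)\|_{X^s}\le\varepsilon .$$

The third result is a lower bound. It shows that the approximation fails for $s=1$, even when $F=0$ and $\omega=\Omega$.

**Theorem 1.5.** *Let $k=1$, or let $k=2$ with $\Omega$ smooth. Let $v\in L^1(0,T;X^2)$, $\phi\in X^k$ and $\delta>0$. Assume that the solution exists on $[0,T]$ whenever $\|\psi_0-\phi\|_{X^k}\le\delta$. Then, for every $\psi_1\in X^k$,*
$$\sup_{\|\psi_0-\phi\|_{X^k}\le\delta}\|\psi(T)-\psi_1\|_{X^k}\ge\delta .$$

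### 1.3. Comments and limitations

- **Perturbations of the profiles.** Fix $c<1$ and $R>0$, assume that the blow-up points lie in $\widehat\omega$, and take $\lambda$ large. By Theorem 1.2, one control handles all the data $\phi_\lambda(0)+w_0$ with $w_0\in B_R$ and $\|w_0\|_{L^2(\Omega\setminus\widehat\omega)}\le c\|Q\|_{L^2}$. Under Assumption 1.3, both the condition on the points and the smallness condition disappear.

- **What still requires feedback.** An open-loop flow is injective, so it steers at most one datum exactly to zero. The stabilization in [GLB25, Proposition 2.3] maps an $H^2$ ball of radius $\delta$ into one of radius $\varepsilon$. By Theorem 1.5, an open-loop version would require $\delta\le\varepsilon$ in the norm of $X^2$.

- **Role of the nonlinearity.** For the linear equation, two solutions with the same control keep their $L^2$ distance. The flow of (1.1) is still Hamiltonian, so shrinking $B_R$ is a symplectic squeezing. It does not conflict with non-squeezing theorems such as [KVZ16], because $B_R$ has empty interior in $L^2$. Kuksin [Kuk95] studied squeezing in smooth norms for uncontrolled wave equations.

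- **Earlier work.** Large-data controllability by localized controls was proved in large time in [DGL06, Lau10], and recently in small time on the circle by Niu and Xiang [NX26]. There the control depends on the datum. Steering a continuum of data by one control has been studied in finite dimension [AS20], including for Hamiltonian flows [KPS25]. We know of no earlier result of this kind for nonlinear Schrödinger equations with localized controls.

- **What is not proved.** We give no bound on the size of the controls. We also do not obtain Theorem 1.4 for arbitrary $\omega$ in a curved domain, where reflected wave packets may form caustics.

### 1.4. Strategy of the proofs

We gradually enlarge the class of maps that controlled flows approximate in arbitrarily short time. This is the saturation method, used for Schrödinger equations in [Sar12, DN21, BP24].

**Pointwise linear maps.** A large forcing multiplies the state by $e^{i\varphi}$, but only with $\varphi\ge0$. We obtain the other sign by making the phase slip by a multiple of $2\pi$ across a thin layer. An echo reabsorbs the radiation emitted by the layer.

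**Nonlocal linear maps.** Fine gratings transfer part of the state to a high frequency, which travels to another point and returns. Pulsed gratings serve as beam splitters in atom interferometry [WWDP05]. We need exact formulas for them.

**Feedback laws.** The nonlinearity then gives cubic Hamiltonians in finitely many modes, much as in [LB99]. We escape the symplectic constraint by winding an almost empty high mode around a tiny circle. This is a form of the twist of Nash [Nas54]; see also [Gro86].

**Action outside the control zone.** Three packets launched from $\omega$ meet at a distant point and create a zero-frequency wave there, by the rectangular resonance described in [CDS10]. Packets that leave and re-enter $\omega$ are also central in [NX26]. Ours come back contaminated by the unknown datum, and the previous step lets us remove this contamination.

## 2. Proof of the main results

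### 2.1. Useful lemmas

Fix $s\in(5/6,1)$. Write
$$L=i\partial_t+\Delta,\quad \mathcal N(z)=|z|^2z,\quad \langle f,g\rangle=\operatorname{Re}\int f\bar g,\quad \mathcal D(V)=C_c^\infty(V;\mathbb C).$$
Let $\Phi^v_t$ be the flow of (1.1), $\Phi_t=\Phi^0_t$, and $T_gu=u+g$. For $N\ge1$ set
$$\|f\|_N=\|f\|_{X^s}+N^s\|f\|_{L^2},\qquad [m]_N=\|m\|_\infty+N^{-1}\|\nabla m\|_\infty .$$
Interpolation between $L^2$ and $X^1$ gives
$$\|f\|_N\le CN^s\big(\|f\|_{L^2}+N^{-1}\|f\|_{X^1}\big),\qquad \|mf\|_N\le C[m]_N\|f\|_N.\tag{2.1}$$
The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *Consider the equation*
$$\psi(t)=e^{it\Delta}u+y(t)+i\int_0^te^{i(t-t')\Delta}\mathcal N(\psi)\,dt'.$$
*The set of $(u,y)\in X^s\times L^\infty(0,\tau;X^2)$ for which it has a solution with $\psi-y\in C([0,\tau];X^s)\cap L^4(0,\tau;L^\infty)$ is open. The solution is unique and depends continuously on $(u,y)$. If $u\in X^1$, then $\psi-y\in C([0,\tau];X^1)$, with a bound depending only on $\tau$, $\|u\|_{X^1}$, $\|y\|_{L^\infty X^2}$ and $\|\psi\|_{L^4L^\infty}$. The same holds with $X^2$ in place of $X^1$ if $\Omega$ is smooth.*

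Equation (1.1) is the case $y(t)=-i\int_0^te^{i(t-t')\Delta}v\,dt'$.

**Lemma 2.2.** *Let $z=w+z'$, with $w,z'\in C([0,\tau];X^1)$, solve $Lz+\mathcal N(z)=v+f$, where $v\in L^1(0,\tau;X^2)$. Assume that, for some $a\ge1$,*
$$\|w\|_\infty+[z']_N\le a,\qquad \|w\|_{X^s}\le a^{1/2},\qquad \tau a^2\le C_0 .$$
*If $\eta=\|\psi_0-z(0)\|_N+\int_0^\tau\|f\|_N\,dt\le\eta_0$, then the solution of (1.1) exists on $[0,\tau]$ and $\sup_t\|\psi-z\|_N\le C\eta$. The constants $\eta_0,C>0$ depend only on $C_0$, $s$ and $\Omega$.*

We call $f$ the *residual* of $z$.

**Definition 2.3.** Let $F:X^1\to X^1$ be bounded on bounded sets. We call $F$ *realizable*, and write $F\in\mathcal R(\omega)$, if for all $R,\varepsilon>0$ there are $\tau\in(0,\varepsilon)$ and $v\in C_c^\infty((0,\tau)\times\omega)$ such that $\Phi^v_\tau$ is defined on $B_R$ and $\sup_{B_R}\|\Phi^v_\tau-F\|_{X^s}<\varepsilon$.

A *word* is a finite composition of realizable maps and of flows $\Phi^v_t$ with $v\in C_c^\infty([0,t]\times\omega)$. Its *duration* is the sum of the times $t$. Convergence of maps means convergence in $X^s$, uniformly on each $B_R$.

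**Lemma 2.4.**

1. *If $F:X^1\to X^1$ is bounded on bounded sets and is a limit of words whose durations tend to $0$, then $F\in\mathcal R(\omega)$. In particular, $\mathcal R(\omega)$ is stable under composition.*
2. *$T_g\in\mathcal R(\omega)$ for every $g\in\mathcal D(\omega)$.*
3. *If $T_g\in\mathcal R(\omega)$ for every $g\in\mathcal D(\omega')$, then $\mathcal R(\omega')\subset\mathcal R(\omega)$.*

*Proof.* (1) Realizable maps are $X^s$-continuous on each $B_R$. So the successive images of $B_R$ along a word are compact in $X^s$ and bounded in $X^1$. Replace the factors, from the last to the first, by flows whose controls are compactly supported in time. At each stage, the part already built is defined and continuous near the relevant compact set, by Lemma 2.1. It therefore suffices to approximate the preceding factor closely enough.

(2) Let $\theta$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, and take $v=i\tau^{-1}\theta'(t/\tau)g$. Choose a finite subset of $\mathcal D(\Omega)$ that is $\delta$-dense for $B_R$ in $X^s$, and let $u'$ be an element $\delta$-close to $u$. Apply Lemma 2.2 with $N=1$, $w=0$ and $z'=u'+\theta(t/\tau)g$. Let $\tau\to0$, then $\delta\to0$. We refer to this as the *net argument*.

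(3) Let $v\in C_c^\infty((0,\tau)\times\omega')$ and $t_j=j\tau/n$. The sums $-i\frac\tau n\sum_{t_j\le t}e^{i(t-t_j)\Delta}v(t_j)$ converge to $y$ in $L^\infty X^2$. By Lemma 2.1, $\Phi^v_\tau$ is a limit of words of duration $\tau$ made of free flows and translations, on any $B_R$ where it is defined. ∎

We now fix some vocabulary for functions depending on a large parameter $N$ and on $u\in B_R$. All bounds are uniform in $u$ and $t$, and are required for every $\epsilon>0$.

- We write $f\approx g$ if $\|f-g\|_N\to0$.
- We write $f=O_*(N^\nu)$ if $\|f\|_{L^2}+N^{-1}\|\nabla f\|_{L^2}\le C_\epsilon N^{\nu+\epsilon}$. By (2.1), if $f\in X^1$ is $O_*(N^{-1})$, then $f\approx0$.
- An *amplitude* is a function with $\|a\|_{H^{k+1}}+N^{-1}\|\partial_ta\|_{H^k}\le C_{k,\epsilon}N^{k+\epsilon}$ for all $k\ge0$.
- A *background* satisfies the same bounds in the norms of $X^{k+1}$ and $X^k$.

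By Sobolev embedding, amplitudes satisfy $\|\nabla^ka\|_\infty\le C_{k,\epsilon}N^{k+\epsilon}$, so they form an algebra. Also $a$, $\nabla a$, $N^{-1}\partial_ta$ and $N^{-1}\Delta a$ are $O_*(1)$.

A background $w$ satisfies $\|w\|_\infty\le C_\epsilon N^\epsilon$ and $\mathcal N(w)=O_*(1)$. By elliptic regularity it is locally an amplitude in $\Omega$. The same is true near a flat part of $\partial\Omega$ after odd reflection.

Our basic background is $u_N(t)=e^{it\Delta}\mathbf 1_{[0,N^2]}(-\Delta)u$, with $t$ counted from the start of the word. We have $u_N(0)\approx u$, and $u_N(t)\to u$ in $X^s$ when $t=O(1/N)$.

**Lemma 2.5.** *Let $z=w+z'$, where $w$ is a background, $z'$ vanishes on $\partial\Omega$ and $[z']_N\le CN^{1/3}$. Let $j\in\{1,2\}$. Suppose that, on an interval of length $O(N^{-j})$, the residual lies in $X^1$ and is $O_*(N^{j-1})$. If $\psi\approx z$ initially, then for large $N$ the solution exists on the interval and $\psi\approx z$ throughout.*

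*Proof.* Apply Lemma 2.2 with $a=C'N^{1/3}$. By (2.1), the residual contributes $O(N^{s-1+\epsilon})$. ∎

### 2.2. Pointwise linear maps in the control zone

Let $\mathfrak g^+$ be the set of real-linear operators $A$, bounded on $L^2$ and on $X^1$, such that $e^{tA}\in\mathcal R(\omega)$ for all $t\ge0$. By Lemma 2.4 and the Lie product formulas, $\mathfrak g^+$ is a convex cone and $\mathfrak g=\mathfrak g^+\cap(-\mathfrak g^+)$ is a Lie algebra.

Both sets are invariant under conjugation by $e^A$, $A\in\mathfrak g$. Both are closed under strong $L^2$ limits of sequences that are bounded on $X^1$, by compactness of $B_R$ and interpolation. We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 2.6.** *For every $M\in C_c^\infty(\omega;\mathfrak{sl}_2(\mathbb R))$, the operator $u\mapsto Mu$ belongs to $\mathfrak g$.*

*Proof.* **Step 1: Nonnegative phases.** For $g\in\mathcal D(\omega)$, let $A_gu=i(2|g|^2u+g^2\bar u)$. Take $v=Z\Delta g+Z^3\mathcal N(g)$ and $u'\in\mathcal D(\Omega)$. For $t\le t_0Z^{-2}$, the function $Zg+e^{Z^2tA_g}u'$ has size $O(Z)$ and residual $O(Z)$. The net argument gives
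$$T_{-Zg}\,\Phi^v_{t_0/Z^2}\,T_{Zg}\to e^{t_0A_g}\qquad(Z\to\infty),$$
since for large $Z$ the constant $C_0$ does not depend on $u'$. Thus $A_g\in\mathfrak g^+$, and $4i|g|^2=A_g+A_{ig}\in\mathfrak g^+$.

Let $0\le\varphi\in\mathcal D(\omega)$, and let $\chi$ be a cutoff equal to $1$ on its support. Since $\varphi+\epsilon\chi^2=(\chi\sqrt{\varphi+\epsilon})^2$, we get $i\varphi\in\mathfrak g^+$.

**Step 2: A phase slip.** Let $D=D(x_0,r)\Subset\omega$ be a disc, $d(x)=r-|x-x_0|$, and $\theta\in C_c^\infty(D;[0,2\pi])$. We show that $e^{-i\theta}$ is realizable.

Take a smooth $\kappa:\mathbb R\to[0,2\pi]$, equal to $0$ on $(-\infty,0]$ and to $2\pi$ on $[1,\infty)$. Set
$$P(\tau)=1+e^{i\tau\partial_y^2}(e^{i\kappa}-1).$$
Then $P(\tau)-1$ is a Schwartz function of size $O(\tau^{-1/2})$ in $L^\infty$. Given $\epsilon>0$, fix $\tau_0$ so large that $\alpha=\arg P(\tau_0)$ is a Schwartz function with $|\alpha|\le\epsilon$. Let $\zeta\in C_c^\infty(\omega\setminus\{x_0\};[0,1])$ equal $1$ near $\partial D$, and consider
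$$\mathcal W_N=e^{i(\kappa(Nd)-\theta)}\;\Phi_{\tau_0/N^2}\;e^{2i\zeta(\epsilon-\alpha(Nd))}\;\Phi_{\tau_0/N^2}\;e^{i\kappa(Nd)}.$$
For large $N$ the three phases are nonnegative elements of $\mathcal D(\omega)$, so $\mathcal W_N$ is a word. By (2.1), the three multiplications preserve the relation $\approx$.

Put $P^N(\tau,x)=1+\zeta(x)\big(P(\tau,Nd(x))-1\big)$. During the first flow we use $z=u_NP^N(N^2t)$. Since $|\nabla d|=1$, the terms of order $N^2$ cancel and the residual is $O_*(N)$.

The middle multiplication turns $P^N(\tau_0)$ into $e^{2i\epsilon\zeta}\overline{P^N(\tau_0)}+O(N^{-\infty})$. During the second flow we therefore use
$$z=u_N\,e^{2i\epsilon\zeta}\,\overline{P^N(2\tau_0-N^2t)}.$$
Its residual is again $O_*(N)$, and it ends at $u_Ne^{2i\epsilon\zeta}e^{-i\kappa(Nd)}$. By Lemma 2.5, $\mathcal W_N\to e^{2i\epsilon\zeta-i\theta}$. Now let $\epsilon\to0$.

**Step 3: Conclusion.** Every nonnegative element of $\mathcal D(\omega)$ is a finite sum of such functions $\theta$. Hence $i\varphi\in\mathfrak g$ for all real $\varphi\in\mathcal D(\omega)$. Subtracting $2i|g|^2$ from $A_g$ and $A_{ig}$ shows that $u\mapsto ig^2\bar u$ is in $\mathfrak g$. By polarization, so is $u\mapsto b\bar u$ for every $b\in\mathcal D(\omega)$. Finally, the maps $z\mapsto i\varphi z+b\bar z$ are exactly the elements of $\mathfrak{sl}_2(\mathbb R)$. ∎

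### 2.3. Nonlocal linear maps in the control zone

The Hamiltonian field of a real function $H$ is $i\nabla H$, the gradient being taken for $\langle\cdot,\cdot\rangle$. Call a quadratic $H$ *admissible* if $i\nabla H\in\mathfrak g$. Write $q_g(u)=\langle u,g\rangle$.

**Lemma 2.7.** *If $\omega$ is connected, then $q_gq_h$ is admissible for all $g,h\in\mathcal D(\omega)$.*

*Proof.* Fix a disc $D\Subset\omega$.

**Step 1: Exact beam splitters.** On $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathsf e_m=e^{imy}$ and $V_\tau=e^{i\tau\partial_y^2}$. A *cell operator* is a finite product of operators $V_\tau$, $\tau\ge0$, and of multiplications by $e^{i\varphi(x,y)}$ with $\varphi\in C_c^\infty(D\times\mathbb T;\mathbb R)$. Here $x$ is a parameter. Since $V_{2\pi}=I$, the inverses $V_\tau^{-1}$ are cell operators too.

**Claim 2.8.** *For every real $\theta\in\mathcal D(D)$ there are cell operators $\mathsf B_\theta$ and $\mathsf C_\theta$ that act by the matrix*
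$$\begin{pmatrix}\cos\theta&i\sin\theta\\ i\sin\theta&\cos\theta\end{pmatrix}$$
*on $(\mathsf e_0,\mathsf e_1)$ and on $(\mathsf e_{-1},\mathsf e_1)$ respectively, and such that $\mathsf C_\theta\mathsf e_0=\mathsf e_0$.*

*Proof of the claim.* By taking powers, we may assume $|\theta|<\pi/2$. Let $\sigma f=f(\cdot+\pi)$ and $J=V_{\pi/2}$. The operator $J$ equals $1$ on even harmonics and $-i$ on odd ones. Hence it commutes with $\pi$-periodic multipliers, and $J^{-1}mJ=im\sigma$ when $m(y+\pi)=-m(y)$. The functions
$$\phi_1=\tfrac12\arctan(\tan\theta\cos y),\qquad \phi_2=\arcsin(\sin\theta\sin y)$$
have this antiperiodicity. Therefore
$$\mathsf B_\theta:=e^{i\phi_1}J^{-1}e^{i\phi_2}Je^{i\phi_1}=e^{2i\phi_1}\cos\phi_2-\sin\phi_2\,\sigma=\cos\theta+\sin\theta\,(i\cos y-\sin y\,\sigma).$$
This acts as required on $\mathsf e_0$ and $\mathsf e_1$. Next set
$$\mathsf A_\theta=e^{i\phi_1(2y)}\,V_{\pi/8}^{-1}\,e^{i\phi_2(2y+\pi/2)}\,V_{\pi/8}\,e^{i\phi_1(2y)}.$$
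Write a sum of odd harmonics as $e^{-iy}f(2y)$. Then $V_{\pi/8}$ acts by $f\mapsto e^{-i\pi/8}(Jf)(\cdot+\pi/2)$, so $\mathsf A_\theta$ acts by $f\mapsto\mathsf B_\theta f$.

On odd harmonics, $V_{\pi/4}$ is a scalar. On even harmonics it is the translation by $\pi/2$, which conjugates $\mathsf A_\theta$ to $\mathsf A_{-\theta}=\mathsf A_\theta^{-1}$. Thus $\mathsf C_{2\theta}=\mathsf A_\theta V_{\pi/4}^{-1}\mathsf A_\theta V_{\pi/4}$ has the required properties. ∎

**Step 2: Implementation.** Let $\ell\ne0$, and choose coordinates with $\ell=(|\ell|,0)$. Let $N\to\infty$ with $N|\ell|\in4\pi\mathbb Z$. Consider states
$$z=u_N(t,x)+\sum_{j=-1}^1P_j(x,Nx_1)\,u_N(t,x+j\ell),\tag{2.2}$$
where $P_j\in C_c^\infty((D\cap(D-j\ell))\times\mathbb T)$ is independent of $N$ and $u$. We use three operations.

- Multiplication by $e^{i\varphi(x,Nx_1)}$. It is realizable by Lemma 2.6, and preserves both the form (2.2) and the relation $\approx$.
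- The flow $\Phi_{\tau/N^2}$. Up to $\approx$, it replaces $P_j$ by $V_\tau P_j$. Indeed, letting $P_j$ evolve by $V_{N^2t}$ gives a residual $O_*(N)$, and Lemma 2.5 applies.
- The *drift* $\Phi_{|\ell|/2N}$, used when only $\mathsf e_0$ and $\mathsf e_{\pm1}$ occur. Up to $\approx$, it keeps the coefficient of $\mathsf e_0$ and moves that of $\mathsf e_{\pm1}$ by $\pm\ell$, provided the supports stay in $D$.

To justify the last point, note that $L\big(c(x)u_N(t,x+j\ell)\big)=O_*(1)$. By Galilean invariance, the boosts of this function to the frequencies $(\pm N,0)$ satisfy the same bound. The cubic term is $O_*(1)$ as well, so Lemma 2.5 applies. The phase $e^{-iN|\ell|/2}$ acquired during the drift equals $1$.

Let $D_0$ be a disc such that $\overline{D_0}$ and $\overline{D_0}+\ell$ are disjoint subsets of $D$, and let $\vartheta\in\mathcal D(D_0)$ be real. Choose real functions $\theta_0\in\mathcal D(D_0)$ and $\theta_1\in\mathcal D(D)$, equal to $\pi/2$ on $\operatorname{supp}\vartheta$ and on $D_0\cup(D_0+\ell)$ respectively. Apply, in this order,
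$$\mathsf B_{\theta_0},\quad\text{drift},\quad\mathsf B_{\vartheta(\cdot-\ell)},\quad\mathsf C_{\theta_1},\quad\text{drift},\quad\mathsf C_{-\theta_1},\quad\mathsf B_{-\theta_0}.$$
The fourth, fifth and sixth operations together move the coefficient of $\mathsf e_1$ by $-\ell$.

For $x\in D_0$, follow three numbers: the coefficient of $\mathsf e_0$ at $x$, the travelling coefficient, and the coefficient of $\mathsf e_0$ at $x+\ell$. If $\vartheta(x)=0$, they return to their initial values. Otherwise $\theta_0(x)=\pi/2$, and
$$
\begin{aligned}
(a,0,c)&\to(0,ia,c)\to(0,\;ia\cos\vartheta+ic\sin\vartheta,\;c\cos\vartheta-a\sin\vartheta)\\
&\to(a\cos\vartheta+c\sin\vartheta,\;0,\;c\cos\vartheta-a\sin\vartheta).
\end{aligned}
$$
No oscillating term remains. So the rotation of $(u(x),u(x+\ell))$ by the angle $\vartheta(x)$ is realizable for every $\vartheta$. In other words,
$$\int\vartheta(x)\,u(x)\cdot Mu(x+\ell)\,dx\tag{2.3}$$
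is admissible when $M\in SL_2(\mathbb R)$ is multiplication by $-i$.

**Step 3: Rank one.** Every $S\in SL_2(\mathbb R)$ is a product of exponentials. By Lemma 2.6, we may conjugate by a pointwise symplectic map equal to $S$ on $\operatorname{supp}\vartheta$ and to $I$ outside $D_0$. This replaces $M$ by $S^{\mathsf T}M$. Since $SL_2(\mathbb R)$ spans all real $2\times2$ matrices, (2.3) is admissible for every $M$.

Let $g\in\mathcal D(D)$. By a partition of unity, $H_\ell=\int(u\cdot g)(x)\,(u\cdot g)(x+\ell)\,dx$ is admissible for $\ell\neq0$. Its field is strongly continuous in $\ell$, uniformly bounded on $X^1$, and zero for large $\ell$. Riemann sums show that $q_g^2=\int H_\ell\,d\ell$ is admissible. By polarization, the lemma holds when $g$ and $h$ are supported in the same disc.

Finally, suppose that it holds for supports in two discs $D,D'$, and let the disc $D''$ meet $D'$. Given $g\in\mathcal D(D)$ and $h\in\mathcal D(D'')$, choose $e\in\mathcal D(D'\cap D'')$ with $\|e\|_{L^2}=1$ and $\int g\bar e=\int h\bar e=0$. The Poisson bracket
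$$\{q_gq_{ie},\,q_eq_h\}=q_gq_h+\langle g,ih\rangle\,q_eq_{ie}$$
shows that $q_gq_h$ is admissible. Connectedness and a partition of unity finish the proof. ∎

### 2.4. Feedback laws from open-loop controls

**Proposition 2.9.** *Let $\omega$ be connected and let $K\subset B_R$ be compact in $X^s$. Let $G:K\to X^s$ be continuous, with values in the closure of $\mathcal D(\omega)$, and such that $G(u)$ depends only on $u|_\omega$. Then $u\mapsto u+G(u)$ is a uniform limit on $K$ of elements of $\mathcal R(\omega)$.*

*Proof.* **Step 1: Cubic Hamiltonians.** Fix $0\ne g\in\mathcal D(\omega)$, write $q=q_g(u)$, and define the shears $S_fu=u+f(q)\,ig$. They preserve $q$, so $S_fS_{\tilde f}=S_{f+\tilde f}$. By Lemmas 2.4 and 2.7, $S_f$ is realizable for affine $f$.

Let $c>0$, and let $\psi$ be the free solution issued from $u+Zq\,ig$ on $[0,cZ^{-4}]$. Apply the net argument to the stationary function $u'+Zq\,ig$, whose residual is $O(Z^3)$. It gives $\psi(t)=u+Zq\,ig+o(1)$ in $X^s$ as $Z\to\infty$. Hence
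$$\frac d{dt}\langle\psi,g\rangle=\langle i\Delta\psi+i\mathcal N(\psi),g\rangle=-Z^3q^3\|g\|_{L^4}^4+O(Z^2).$$
It follows that
$$S_{-Zq}\,\Phi_{c/Z^4}\,S_{Zq}\,u\to u+c\|g\|_{L^4}^4\,q^3\,ig .$$
So $f=cq^3$ is allowed for every $c>0$. Conjugating by a translation along $g$ gives $c(q+q_0)^3$. Removing the affine part gives $cq^3+3cq_0q^2$. Letting $c\to0$ with $cq_0$ fixed gives every real multiple of $q^2$.

The flows of the Hamiltonians $\pm q_g^k$, $k\le3$, are thus realizable. These Hamiltonians span the polynomials of degree at most three in the forms $q_g$. By the Lie–Trotter formula in finite dimension, the flow of any such polynomial is realizable whenever it is complete.

**Step 2: Almost empty modes.** Given a fixed number of functions in $L^2$, there is $e\in\mathcal D(\omega)$, complex-orthogonal to them, with
$$\|e\|_{L^2}=1,\qquad \|e\|_{X^s}\le CN^s,\qquad \Big|\int u\bar e\,\Big|\le C/N\quad(u\in B_R).\tag{2.4}$$
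Indeed, take $e=\zeta e^{iNx_1}$, with $\zeta$ in the unit sphere of a fixed subspace of $\mathcal D(\omega)$ of large enough finite dimension.

**Step 3: A non-symplectic map.** Let $g,h\in\mathcal D(\omega)$. We show that $u\mapsto u+q_h(u)g$ is realizable. Take $e$ as in (2.4), orthogonal to $g$ and $h$. Put
$$b=\int u\bar e,\qquad \beta=N^{-(1+s)/2},\qquad \gamma=N^{-(1-s)/4},$$
so that $b/\beta=O(\gamma^2)$ on $B_R$. Consider
$$H_1=-\beta(1+\gamma q_h)\,q_{ie},\qquad H_2=-\frac{q_{ig}}{2\gamma}\Big(\frac{|b|^2}{\beta^2}-1\Big).$$
The flow of $H_1$ preserves $q_h$ and $q_{ie}=\operatorname{Im}b$. At time one it adds $\beta(1+\gamma q_h)e-\beta\gamma(\operatorname{Im}b)\,ih$ to $u$. In particular, $b$ becomes $b_1=\beta\big(1+\gamma q_h(u)+O(\gamma^2)\big)$.

The flow of $H_2$ preserves $|b|$ and $q_{ig}$. At time one it rotates $b_1$ and adds
$$\frac1{2\gamma}\Big(\frac{|b_1|^2}{\beta^2}-1\Big)g=\big(q_h(u)+O(\gamma)\big)g .$$
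Both flows are complete, hence realizable. The total change along $e$ has $X^s$ norm $O(\beta N^s)=O(\gamma^2)$. The composition therefore converges to $u+q_h(u)g$.

**Step 4: Polynomial maps.** Every square matrix is a product of rank-one perturbations of the identity. Hence every real-affine map of a finite-dimensional subspace of $\mathcal D(\omega)$, extended by the identity on its orthogonal complement, is realizable.

Consider a finite sum
$$G_0(u)=\sum_jp_j(q_{h_1},\dots,q_{h_m})\,g_j,\tag{2.5}$$
with real polynomials $p_j$ and $g_j,h_i\in\mathcal D(\omega)$. The $p_j$ can be evaluated by finitely many affine operations and squarings. Take one mode $e_k$ for each squaring. By Step 2, we may choose these modes to satisfy (2.4) and to be orthogonal to each other and to the $g_j,h_i$.

To perform a squaring, use an affine map to set the coefficient of $e_k$ equal to the real number to be squared. The shear $u\mapsto u+q_{e_k}^2\,ie_k$ then writes the square in the imaginary part. At the end, use an affine map to add $\sum p_jg_j$ and to set the coefficients of all the $e_k$ to zero. The resulting realizable map is
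$$u+G_0(u)-\sum_k\Big(\int u\bar e_k\Big)e_k=u+G_0(u)+O(N^{s-1}).$$

Finally, $G$ is a continuous function on the compact set $\{u|_\omega:u\in K\}$, whose points are separated by the forms $q_h$. A partition of unity on this set and the Stone–Weierstrass theorem show that $G$ is a uniform limit of maps (2.5). ∎

### 2.5. Action outside the control zone

**Proposition 2.10.** *We have $\mathcal R(\widehat\omega)\subset\mathcal R(\omega)$.*

*Proof.* A compact subset of $\widehat\omega$ lies in a finite iterate of $\sharp$. By Lemma 2.4 and a partition of unity, it suffices to realize $T_g$ for $g$ supported near a given point $x_0\in\omega^\sharp$.

**Step 1: Choice of the rays.** Put $k_3=k_1+k_2$. For $j=1,2,3$, let $\gamma_j(\tau)$, $\alpha_j\le\tau\le\beta_j$, be a ray with $\gamma_j(0)=x_0$, $\gamma_j'(0)=2k_j$, $\alpha_j<0<\beta_j$, and both ends in $\omega$. The existence of such rays is an open condition on the orthogonal pair $(k_1,k_2)$. After perturbing this pair, we may assume that:

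(a) $\gamma_i(\tau)\ne\gamma_j(\tau)$ for $i\ne j$ and $\tau\ne0$;

(b) at each reflection, the squared tangent of the angle of incidence is irrational.

Indeed, (b) excludes countably many directions. A failure of (a) gives $2\tau(k_i-\mathsf S'k_j)=\mathsf Sx_0-x_0$. Here $\mathsf S$ belongs to the countable group generated by the reflections in the flat parts of $\partial\Omega$, and $\mathsf S'$ is its linear part. So either $|k_i|=|k_j|$, or $k_i-\mathsf S'k_j$ is parallel to a given nonzero vector. Each of these analytic conditions is nontrivial, as one sees by shrinking one of $k_1,k_2$ and rotating the pair. Hence each defines a null set.

**Step 2: Waves and resonances.** Set $\tau=Nt$, and work for $\min\alpha_j\le\tau\le\max\beta_j$. The graphs of the $\gamma_j$ in $(\tau,x)$-space consist of segments, which we call *legs*. By (a), two legs meet only at $(0,x_0)$ or at a reflection. Near a reflection we extend functions oddly across the wall and prolong both legs slightly.

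The leg of $\gamma_j$ through $(0,x_0)$ carries the plane wave $E_j=e^{i(Nk_j\cdot x-N^2|k_j|^2t)}$. The other legs carry its successive mirror images. Note that $E_3=E_1E_2$.

A function $aE_j$ supported close to the straight line $x=x_0+2\tau k_j$ can be *folded* along $\gamma_j$ by the method of images, with a change of sign at each reflection. Folding commutes with $L$ and yields the Dirichlet condition.

Let $\rho>0$ be small. A *wave* is a formal finite sum of terms $aE$, where $E$ is a product of integer powers of the plane waves of one or more legs, and $a$ is an amplitude supported within $O(\rho)$ of each of these legs. Near a wall, the formal sum is required to be odd. A cubic monomial in waves, backgrounds and their conjugates is a wave as soon as one factor is. We perform a bounded number of operations, so the constants in $O(\rho)$ depend only on the rays, and $\rho$ can be fixed once and for all.

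Each $E$ is a constant multiple of some $e^{i(N\xi\cdot x-N^2\mu t)}$. Call it *resonant* if $\mu=|\xi|^2$. There are three cases.

- Along a single leg with plane wave $E$, the power $E^n$ is resonant only for $n\in\{0,1\}$.
- Near $(0,x_0)$, the product $E_1^nE_2^m$ is resonant only if $n(n-1)|k_1|^2+m(m-1)|k_2|^2=0$. This leaves $1,E_1,E_2,E_3$.
- Near a reflection, let $E,E'$ have wave vectors $(p,q),(p,-q)$. The product $E^nE'^m$ is resonant only if
$$\big((n+m)^2-(n+m)\big)p^2+\big((n-m)^2-(n+m)\big)q^2=0.$$
By (b), this leaves $1,E,E'$.

Thus a resonant term either does not oscillate, or carries the plane wave of one leg and is supported within $O(\rho)$ of that leg.

Let $f$ be a wave that vanishes near the ends of the rays. We construct $\mathcal Sf$, the sum of a background and a wave, such that
$$L\,\mathcal Sf=-Nf+O_*(1).\tag{2.6}$$

(i) For a nonresonant term $aE$, take $aE/\big(N(|\xi|^2-\mu)\big)$. The error is a constant times $N^{-1}(i\partial_ta+2iN\xi\cdot\nabla a+\Delta a)E$, which is $O_*(1)$.

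(ii) The non-oscillating part $a$ is odd across the walls and vanishes near the rest of $\partial\Omega$, so it is a background. Take $iN\int e^{i(t-t')\Delta}a(t')\,dt'$, integrated from the initial time. This is a background because the interval has length $O(1/N)$.

(iii) The remaining resonant terms along $\gamma_j$ form the fold of some $aE_j$. On $\mathbb R^2$, solve
$$(i\partial_t+2iNk_j\cdot\nabla+\Delta)b=-Na,\qquad b|_{\tau=\alpha_j}=0.$$
The $H^k$ energy estimates show that $b$ is an amplitude. Let $\chi(x-2Ntk_j)$ be a cutoff of width $O(\rho)$ equal to $1$ on the support of $a$, and take the fold of $\chi bE_j$. The error comes from $2\nabla\chi\cdot\nabla b+b\Delta\chi=O_*(1)$.

We discard the term (iii) after $\tau=\beta_j$. Equation (2.6) is understood away from these three times, whose jumps are treated in Step 4. All the errors vanish on $\partial\Omega$.

**Step 3: The approximate solution.** Let $g_1,g_2,g_3\in\mathcal D(D(x_0,\rho))$. Let $\theta_j\in C_c^\infty(\alpha_j,\beta_j)$ equal $1$ except close to the endpoints. Let $U$ be the sum of the folds of
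$$N^{1/3}\,\theta_j(Nt)\,g_j(x-2Ntk_j)\,E_j,\qquad j=1,2,3.$$
Define the control $v$ as the sum of the terms of $LU$ that contain some $\theta_j'$. It is smooth, supported in $\omega$, and independent of $u$. Moreover, $N^{-1/3}(LU-v)$ is a wave.

The residual of $z=u_N+U+c$ is $Lc+Nf(c)+\mathcal N(u_N+c)$, where
$$f(c)=N^{-1}\big(LU-v+\mathcal N(u_N+U+c)-\mathcal N(u_N+c)\big).$$
Say that $c$ has *order* $\nu$ if $N^{\nu}c$ is a background plus a wave. Then $f(0)$ is a wave of order $0$. Suppose that $c,c'$ have order $0$ and $c-c'$ has order $\nu$. Each monomial of $f(c)-f(c')$ contains one factor $c-c'$ and one or two factors $U$, up to conjugation. So this difference is a wave of order $\nu+1/3$.

All these waves vanish near the ends of the rays, because $U$ does. In particular, they are unaffected by the jumps in (iii). Define
$$c_0=0,\qquad c_1=\mathcal Sf(0),\qquad c_{n+1}=c_n+\mathcal S\big(f(c_n)-f(c_{n-1})\big)\quad(n=1,2).$$
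Then $c_{n+1}-c_n$ has order $n/3$, and $f(c_3)-f(c_2)$ has order $1$. By (2.6), the residual of $z=u_N+U+c_3$ is
$$N\big(f(c_3)-f(c_2)\big)+\mathcal N(u_N+c_3)+O_*(1)=O_*(1).$$
Lemma 2.5 therefore applies between the jumps.

**Step 4: Removing the returning waves.** At $\tau=\beta_j$, in a small disc $D_j\Subset\omega$ around $\gamma_j(\beta_j)$, we have $z=w+bE$. Here $w$ is a background, $E$ is the plane wave of the last leg, with wave vector $k$, and $b$ is an amplitude with compact support in $D_j$. The jump of $z$ deletes $bE$, which depends on $u$.

Let $\ell=\pi k/(N|k|^2)$, so that $E(\cdot+\ell)=-E$. Let $\zeta\in\mathcal D(D_j)$ equal $1$ near the support of the cutoffs in (iii). Set
$$\mathcal K_j\psi=\psi+\tfrac12\zeta\,\big(\psi(\cdot+\ell)-\psi\big).$$
For each large $N$, this map is realizable by Proposition 2.9 applied in $D_j$. It is bounded for $\|\cdot\|_N$, uniformly in $N$. Amplitudes satisfy $a(\cdot+\ell)-a=O_*(N^{-1})$, so $\mathcal K_jz\approx z-bE$.

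Consider the word that follows the flow with control $v$ and applies $\mathcal K_j$ at $\tau=\beta_j$. Its duration is $O(1/N)$, and $\psi\approx z$ all along.

**Step 5: The limit.** At the final time, only $u_N$ and the terms (ii) remain. Among the latter, only the contribution of $N^{-1}\mathcal N(U)$ does not tend to zero in $X^s$. Its non-oscillating part comes from $2E_1E_2\overline{E_3}=2$. The words thus converge to $T_\Gamma$, where
$$\Gamma(x)=2i\int_{\mathbb R}g_1(x-2\tau k_1)\,g_2(x-2\tau k_2)\,\overline{g_3(x-2\tau k_3)}\,d\tau .$$
Take $g_2=g_3$ to be a nonnegative bump centred at $x'\in D(x_0,\rho/2)$, and $g_1$ a complex multiple of it. We obtain all complex multiples of $\Gamma_0(\cdot-x')$, where $\Gamma_0\ge0$ is smooth, has integral one, and has arbitrarily small support. Linear combinations of these approximate $\Gamma_0*g$, hence $g$, for any $g\in\mathcal D(D(x_0,\rho/2))$. So $T_g\in\mathcal R(\omega)$. ∎

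### 2.6. Global solutions: end of the proofs of Theorems 1.2 and 1.4

*Proof of Theorem 1.2.* Let $\chi\in C_c^\infty(\widehat\omega;[0,1])$. Its support meets finitely many components of $\widehat\omega$. Apply Proposition 2.9 in each of them, then Proposition 2.10. This shows that $u\mapsto(1-\chi)u$ belongs to $\mathcal R(\omega)$. Moreover,
$$\|(1-\chi)u-\mathbf 1_{\Omega\setminus\widehat\omega}u\|_{L^2}\le\|\mathbf 1_{\widehat\omega}-\chi\|_{L^4}\|u\|_{L^4},$$
which is less than $\varepsilon/2$ on $B_R$ for a suitable $\chi$. This proves the first assertion. The others follow from Theorem 1.1, applied at time $\tau$, and from Lemma 2.1. ∎

*Proof of Theorem 1.4.* **Step 1: Geometry.** If $\omega$ contains a neighbourhood of the boundary, every half-line from a point of $\Omega$ meets $\omega$ before $\partial\Omega$. Hence $\omega^\sharp=\Omega$.

Now let $\Omega$ be a polygon. Note that $(\widehat\omega)^\sharp=\widehat\omega$. Suppose that $D=D(c,r)\subset\widehat\omega$ and $D'=D(c,\sqrt2r)\subset\Omega$. The billiard flow is defined almost everywhere and preserves a finite measure. By Poincaré recurrence, for almost every line through $D$, the corresponding orbit avoids the vertices and returns to $D$ at arbitrarily large positive and negative times.

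Every point of $D'$ sees $D$ under an angle greater than $\pi/2$. By Fubini's theorem, for almost every $x\in D'$ we can choose $k_1\perp k_2$ and $k_1+k_2$ along such lines. So $\widehat\omega$ has full measure in $D'$. Then, from any point of $D'$, almost every half-line meets $\widehat\omega$ inside $D'$. Hence $D'\subset\widehat\omega$.

Iterating, $\widehat\omega$ contains $D(c,\operatorname{dist}(c,\partial\Omega))$ whenever it contains $c$. It is therefore both open and closed in $\Omega$, and $\widehat\omega=\Omega$. The assertion on global solutions follows from Theorem 1.2.

**Step 2: Approximation at time $T$.** After composing $F$ with a spectral projector, we may assume $s>5/6$. The set $F(B_R)$ is compact. By Lemma 2.1, there are $\delta\in(0,T/2)$ and $\varepsilon'>0$ such that
$$\|\Phi_tu'-u\|_{X^s}\le\varepsilon\quad\text{whenever}\quad 0\le t\le\delta,\quad u\in F(B_R),\quad \|u'-u\|_{X^s}\le\varepsilon'.$$
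Take a control $v_1$, supported in $(0,T/2)\times\omega$, that makes all solutions from $B_R$ global. The map $\Psi=\Phi^{v_1}_{T-\delta}$ is continuous on $B_R$, and injective since the equation is reversible. It is thus a homeomorphism onto a compact set $K$, which is bounded in $X^1$.

Apply Proposition 2.9 in $\Omega$ to $G=F\circ\Psi^{-1}-\mathrm{id}$, then Proposition 2.10. We obtain a control in $\omega$, of duration less than $\delta$, whose flow is $\varepsilon'$-close to $F\circ\Psi^{-1}$ on $K$. Apply it from time $T-\delta$, and let the solution evolve freely until time $T$. ∎

### 2.7. The lower bound: proof of Theorem 1.5

Let $e_j$ be orthogonal Dirichlet eigenfunctions, normalized in $X^k$. Let $\psi$ and $\psi+r_j$ be the solutions issued from $\phi$ and $\phi+\delta e_j$. Since $e_j\to0$ in $X^s$, Lemma 2.1 shows that $r_j\to0$ in $C([0,T];X^s)$ and that $r_j$ is bounded in $C([0,T];X^k)$. In particular, $r_j(T)\rightharpoonup0$ in $X^k$. It suffices to prove that
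$$\|r_j(T)\|_{X^k}\to\delta,\tag{2.7}$$
since then $\|\psi(T)+r_j(T)-\psi_1\|_{X^k}^2\to\|\psi(T)-\psi_1\|_{X^k}^2+\delta^2$.

**Case $k=1$.** The energy $\mathcal E=\frac12\|\nabla\psi\|_{L^2}^2-\frac14\|\psi\|_{L^4}^4$ satisfies
$$\mathcal E(\psi(T))-\mathcal E(\psi(0))=\int_0^T\langle\psi,i\Delta v\rangle+\langle\mathcal N(\psi),iv\rangle\,dt .$$
The right-hand side and the $L^4$ terms are continuous on $C([0,T];X^s)$. Comparing this identity for $\psi+r_j$ and for $\psi$, and using weak convergence, we get $\|\nabla r_j(T)\|_{L^2}^2-\|\nabla r_j(0)\|_{L^2}^2\to0$. This is (2.7).

**Case $k=2$.** Put $z_j=\Delta r_j$. By interpolation, $r_j\to0$ in $C([0,T];W^{1,4})$. Hence
$$Lz_j=-2|\psi|^2z_j-\psi^2\bar z_j+o(1)\quad\text{in }L^\infty L^2,$$
and so
$$\|z_j(T)\|_{L^2}^2=\delta^2+2\operatorname{Im}\int_0^T\!\!\int_\Omega\bar\psi^2z_j^2+o(1).$$
For $a\in C_c^\infty([0,T]\times\Omega)$, the equations for $r_j$ and $z_j$ give
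$$i\frac d{dt}\int a\,r_jz_j=-\int az_j^2-\int\Delta(ar_j)\,z_j+o(1)=-2\int az_j^2+o(1).$$
Integrating in time yields $\iint az_j^2\to0$. The function $\bar\psi^2$ is continuous and vanishes on $\partial\Omega$, so it is a uniform limit of such functions $a$. This proves (2.7). ∎

## Appendix. The Cauchy problem below the energy space

We use the Strichartz estimate
$$\|e^{it\Delta}f\|_{L^4((0,1)\times\Omega)}\le C\|f\|_{X^{1/3}}.$$
For smooth domains it is a case of [BSS08, Theorem 1.1]. For polygons it is proved in [BFHM12], with $1/4$ in place of $1/3$.

The Dirichlet heat kernel is dominated by the Gaussian. Hence $(-\Delta)^{-\nu/2}$ maps $L^p$ to $L^\infty$ for $\nu>2/p$, and for $s>5/6$,
$$\|e^{it\Delta}f\|_{L^4(0,1;L^\infty)}\le C\|f\|_{X^s}.\tag{A.1}$$
Extend functions by zero and put $\delta_\xi f=f(\cdot+\xi)-f$. Then $\|f\|_{X^s}^2$ is equivalent to $\|f\|_{L^2}^2+\int\|\delta_\xi f\|_{L^2}^2|\xi|^{-2-2s}d\xi$. With $m=\|z\|_\infty+\|r\|_\infty$, we have the pointwise bound
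$$\big|\delta_\xi\big(\mathcal N(z+r)-\mathcal N(z)\big)\big|\le C\big(m^2|\delta_\xi r|+m\,|r|\,|\delta_\xi z|\big).\tag{A.2}$$

*Proof of Lemma 2.1.* By (A.2), $\mathcal N$ is Lipschitz on bounded sets from $L^\infty X^s\cap L^4L^\infty$ to $L^2X^s$. By (A.1), the Duhamel map is a contraction on a time interval that depends only on the norms of $u$ and $y$. Iteration gives uniqueness, openness and continuity.

Higher regularity persists by Gronwall's lemma and the bound $\|\mathcal N(\psi)\|_{X^k}\le C\|\psi\|_\infty^2\|\psi\|_{X^k}$. This bound holds for $k=1$, and for $k=2$ when $\Omega$ is smooth. ∎

*Proof of Lemma 2.2.* Let $r=\psi-z$. In (A.2), use
$$|r|\,|\delta_\xi z|\le\|r\|_\infty|\delta_\xi w|+2a\min(1,N|\xi|)\,|r|.$$
This gives
$$\|\mathcal N(z+r)-\mathcal N(z)\|_N\le C(a+\|r\|_\infty)^2\|r\|_N+Ca^{1/2}(a+\|r\|_\infty)\|r\|_\infty .$$
Let $I=[t_0,t_1]$ have length at most $\delta a^{-2}$, with $\delta\le1$. Put $Y=\sup_I\|r\|_N+\|r\|_{L^4(I;L^\infty)}$. By (A.1) and Hölder's inequality,
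$$Y\le C\Big(\|r(t_0)\|_N+\int_I\|f\|_N\,dt\Big)+C\big(\delta^{3/4}+Y+Y^2\big)Y .$$
Fix $\delta$ small. When the first term is small, a continuity argument bounds $Y$ by twice that term, and the solution continues across $I$. At most $C_0/\delta+1$ such intervals cover $[0,\tau]$. ∎
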